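# Logarithmic Corrections to the Statistics of the Spectral Form Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the circular unitary ensemble, the variance of the spectral form factor at time $t$ is fixed exactly by its averages at times $t$ and $2t$. The same relation has been found to describe the Gaussian unitary ensemble to next-to-leading order in the matrix dimension $D$. We ask whether it eventually fails for random Hamiltonians, and what the failure measures. For Hermitian unitary invariant ensembles with a regular real analytic potential, and $t=\tau D$ with any fixed $\tau>0$, we prove that the two sides differ by $\nu\ln D/2\pi^2+O(1)$. Here $\nu$ counts the energies at which the local Heisenberg time crosses $t$, with rational weights at degenerate crossings. The result follows from a two-term Szegő formula for the eigenphases of the evolution operator, in which powers of $D$ of Fisher–Hartwig type appear even for smooth symbols. In the same setting we obtain each cumulant of the trace up to a bounded error, and the normalized moments and distribution function of the form factor up to $O(D^{-2})$.

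## I. Introduction

For a Hamiltonian with levels $\lambda_1,\dots,\lambda_D$, the spectral form factor is

$$
\mathrm{SFF}=|u_t|^2,\qquad u_t=\sum_j e^{it\lambda_j}. \tag{1}
$$

Its ensemble average, $S(t)=\overline{\mathrm{SFF}}$, shows the ramp and plateau by which chaotic spectra are commonly recognized. A single sample departs from this average by an amount comparable to the average itself [1]. For the circular unitary ensemble (CUE), Haake, Sommers and Weber [2] found that the variance is completely determined by $S$: the combination

$$
\Delta(t)=\overline{\mathrm{SFF}^2}-2S(t)^2-S(2t)+2S(t) \tag{2}
$$

vanishes for every $D$ and every integer $t\ge1$.

The level density $D\varrho(x)$ of a Hamiltonian, unlike that of the CUE, depends on the energy $x$. Each energy has its own Heisenberg time $t_{\rm H}(x)=2\pi D\varrho(x)$, so that at time $t$ the spectrum has three parts:

1. Energies with $t_{\rm H}(x)>t$ are still on the ramp.
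2. Energies with $t_{\rm H}(x)<t$, including the spectral edges, have reached the plateau.
3. These regions meet at isolated *crossings*, where $t_{\rm H}(x)-t$ changes sign.

Averaging CUE formulas over energy accounts for the first two parts. It cannot tell whether the crossings leave a signal of their own.

For the CUE, the distribution of $u_t$ follows from a factorization into small Toeplitz determinants [3], which reflects an exact decomposition of the spectrum [4]. Ref. [5] treats non-integer times. For the Gaussian unitary ensemble (GUE), the average is known in detail [6, 7], and the exponential limit law of the SFF was discussed in Ref. [8]. Ref. [9] proves the leading behavior of the variance for Wigner matrices at $t\ll D^{5/17}$. Closest to our question is the work of Altland, Divi, Micklitz, Pappalardi and Rezaei [10]. Their sine-kernel calculation, supported by simulations, amounts to the statement that $\Delta$ has no term of order $D$ in the GUE either.

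Here we prove that statement for a class of ensembles containing the GUE, and determine what remains. Each crossing adds a universal multiple of $\ln D$ to $\Delta$. The mechanism is the one behind the logarithms of Landau and Widom for time and frequency limiting [11, 12] and of free-fermion counting statistics [13], and it is related to Fisher–Hartwig asymptotics of Hankel determinants [14]. In those problems a discontinuity is present from the start. The observable (1) is smooth, and the role of the discontinuities is played by the crossings.

After a summary of the results, Sec. II reduces the problem to products of two projections. Section III computes the traces of these products, and Sec. IV extracts the statistics of the SFF. Two appendices contain the supporting estimates.

### A. Summary of results

We consider Hermitian $D\times D$ matrices with the distribution

$$
\mathrm{const}\times e^{-D\,\mathrm{tr}\,V(H)}\,dH . \tag{3}
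$$

The potential $V$ is real analytic on $\mathbb R$, with $V(x)/\ln(1+x^2)\to\infty$ as $|x|\to\infty$. The limiting density $\varrho$, normalized to one, is then supported on finitely many bands and is analytic where it is positive. We assume that $V$ is *regular* [15]: $\varrho$ is positive inside the bands and vanishes as a square root at their edges, and the variational inequality for $\varrho$ is strict outside them. This is the generic case [16], and it includes the GUE, $V=x^2/2$.

Throughout, $t=\tau D$ with $\tau>0$ fixed and $D\to\infty$. Error bounds may depend on $V$ and $\tau$. We define

$$
z(t)=\int\min\Big(\varrho(x),\frac{\tau}{2\pi}\Big)dx,\qquad
\nu(t)=\sum_{\text{crossings}}\frac{2}{m+1}, \tag{4}
$$

where $m$ is the order, necessarily odd, of the zero of $t_{\rm H}(x)-t$ at the crossing. Our question is answered by

$$
\boxed{\;\Delta(t)=\frac{\nu(t)}{2\pi^2}\ln D+O(1).\;} \tag{5}
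$$

If all zeros of $t_{\rm H}(x)-t$ are simple, then $\pi^2\Delta/\ln D$ converges to an integer, the number of separate energy intervals that are still on the ramp. For sufficiently small $\tau$ this is the number of bands. In the GUE, $\Delta=\pi^{-2}\ln D+O(1)$ for $0<\tau<2$, and $\Delta=O(1)$ for $\tau\geq2$.

Equation (5) comes from a formula for the generating functional of the phases $e^{it\lambda_j}$. Let $w$ be a function on the unit circle with Fourier coefficients $w_j$. Write $Z_k=\det(w_{i-j})_{i,j=1}^k$, with $Z_0=1$, and put

$$
c_0=\ln Z_1,\qquad c_k=\ln\frac{Z_{k+1}Z_{k-1}}{Z_k^2}\quad(k\ge1). \tag{6}
$$

**Theorem.** *Fix $V$ and $\tau$ as above, and $0<\epsilon<1$. Uniformly over measurable $w$ with $\mathrm{Re}\,w\ge\epsilon$ and $|w|\le1/\epsilon$,*

$$
\ln\overline{\prod_j w(e^{it\lambda_j})}
=Dc_0+D\sum_{k\ge1}[1-z(kt)]\,c_k+\frac{\ln D}{8\pi^2}\sum_{k\ge1}\nu(kt)\,c_k^2+O(1). \tag{7}
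$$

*All logarithms are continued from $w=1$.*

The terms with $k>k_*=\lfloor2\pi\max\varrho/\tau\rfloor$ vanish. For the CUE at integer times, the terms proportional to $D$ are the exact answer [3, 4].

The theorem has three further consequences.

1. Let $\kappa_{mn}$ be the joint cumulant of $m$ copies of $u_t$ and $n$ copies of $u_t^*$. It is bounded if $m\neq n$, and Eq. (7) determines each $\kappa_{nn}$ up to $O(1)$. The first three are

$$
\begin{aligned}
\kappa_{11}&=Dz(t)+O(1),\\
\kappa_{22}&=D[z(2t)-2z(t)]+\frac{\nu(t)}{2\pi^2}\ln D+O(1),\\
\kappa_{33}&=D[z(3t)-6z(2t)+9z(t)]-\frac{9\nu(t)}{2\pi^2}\ln D+O(1).
\end{aligned} \tag{8}
$$

2. The cumulant $\kappa_{22}$ controls the corrections of orders $D^{-1}$ and $D^{-2}\ln D$ to each fixed moment:

$$
\overline{\mathrm{SFF}^n}=n!\,S^n\Big[1+\frac{n(n-1)}{4}\frac{\kappa_{22}}{S^2}+O(D^{-2})\Big]. \tag{9}
$$

3. It controls the distribution to the same accuracy. Uniformly for $y\ge0$ in bounded sets,

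$$
\mathrm{Prob}(\mathrm{SFF}>yS)=e^{-y}\Big[1+\frac{\kappa_{22}}{4S^2}\,y(y-2)\Big]+O(D^{-2}). \tag{10}
$$

The only asymptotic result that we take from the literature is a bound on orthogonal polynomials [15], stated in Appendix A.

## II. Random matrix theory

Let $P$ be the orthogonal projection in $L^2(\mathbb R)$ onto the functions $p(x)e^{-DV(x)/2}$, where $p$ is a polynomial of degree less than $D$. Let $U$ be multiplication by $e^{itx}$. Andréief's identity gives

$$
\overline{\prod_j w(e^{it\lambda_j})}=\det X,\qquad X=1+P\,(w(U)-1)\,P. \tag{11}
$$

The numerical range of $X$ lies in the convex set $\{\mathrm{Re}\,\zeta\ge\epsilon,\ |\zeta|\le1/\epsilon\}$. Its resolvent is therefore bounded on a fixed contour in the right half plane, and the left side of Eq. (7) is $\mathrm{Tr}\ln X$.

The numerical ranges of the Toeplitz matrices lie in the same set. Put $h_k=Z_{k+1}/Z_k$. Since $1/h_k$ is a diagonal entry of an inverse Toeplitz matrix, it has real part at least $\epsilon^3$ and modulus at most $1/\epsilon$. Thus

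$$
\gamma_k=1-e^{c_k}=1-h_k/h_{k-1}
$$

stays in a compact subset of $\mathbb C\setminus[1,\infty)$.

We prove two statements about the operator $G(t)=PU^{-1}PUP$, whose spectrum lies in $[0,1]$. The first is the factorization

$$
\mathrm{Tr}\ln X=Dc_0+\sum_{k=1}^{k_*}\mathrm{Tr}\ln\big(1-\gamma_kG(kt)\big)+O(1). \tag{12}
$$

The second is the trace formula

$$
\begin{aligned}
\mathrm{Tr}\,F(G(t))&=D[1-z(t)]F(1)+\frac{\nu(t)\,I(F)}{4\pi^2}\ln D+O(1),\\
I(F)&=\int_0^1\frac{F(\sigma)-\sigma F(1)}{\sigma(1-\sigma)}\,d\sigma .
\end{aligned} \tag{13}
$$

It holds uniformly for functions with $F(0)=0$ that are analytic and uniformly bounded on a fixed complex neighborhood of $[0,1]$.

For $F(\sigma)=\ln(1-\gamma\sigma)$ one finds $\partial_\gamma I=-\ln(1-\gamma)/(1-\gamma)$, so that $I=\frac12\ln^2(1-\gamma)$. Equations (12) and (13) therefore imply the theorem. The rest of this section proves Eq. (12).

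### A. Computing up to bounded trace norm

Our operators have uniformly bounded norm. Here and below, uniformity refers to $D$, to $w$, and to auxiliary parameters such as a point on a contour. We write $X\simeq Y$ if the trace norm $\|X-Y\|_1$ is uniformly bounded.

A *cutoff* is a real function $\chi\in C_c^\infty(\mathbb R)$ that does not depend on $D$. We call $X$ *local* if $[X,\chi]\simeq0$ for every cutoff. All bounded multiplication operators are local, however fast they oscillate. A *window* is a fixed bounded open interval $J$. For local operators, $X\simeq_JY$ means that $\chi X\simeq\chi Y$ for every cutoff supported in $J$.

A local operator is *locally traceable* if $\chi X$ is trace class for every cutoff, with no uniform bound required. Such operators form an ideal among the local ones, and we write

$$
\langle X\rangle=\mathrm{Tr}\,\chi X .
$$

If $\tilde\chi=1$ on the support of $\chi$, then $\chi X\simeq\chi X\tilde\chi$. Hence a local operator with a smooth kernel is locally traceable. It is $\simeq_J0$ if each derivative of the kernel is uniformly bounded on $J\times J$.

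We use three rules for local operators.

**(R1) Algebra.** Locality and the relation $\simeq_J$ are preserved by sums, adjoints, products and uniformly bounded inverses. This follows from $\chi ZX\simeq Z\chi X$ and $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$. By Cauchy's formula they are also preserved by analytic functions, provided the resolvents are bounded on the contour.

In particular, suppose that $0\le G\le 1$ and $G^2\simeq_JG$. Then $F(G)\simeq_JF(1)G$, because $F(\sigma)-\sigma F(1)$ is divisible by $\sigma(1-\sigma)$.

**(R2) Cyclicity.** If $X$ is locally traceable, then

$$
\langle YX\rangle-\langle XY\rangle=\mathrm{Tr}\,[\chi,Y]X=O(1).
$$

**(R3) Logarithms.** Consider a smooth path $X_s$, $0\le s\le1$, with $X_0=1$, uniformly bounded inverse and locally traceable derivative. As in the construction of determinants from traces [17], set

$$
\mathcal L(X)=\int_0^1\langle X_s^{-1}\dot X_s\rangle\,ds .
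$$

Rule (R2) gives $\mathcal L(XY)=\mathcal L(X)+\mathcal L(Y)+O(1)$.

Suppose also that the spectra are enclosed by a fixed contour in $\mathbb C\setminus(-\infty,0]$ on which the resolvents are bounded. Differentiating Cauchy's formula and using (R2) gives $\partial_s\langle\ln X_s\rangle=\langle X_s^{-1}\dot X_s\rangle+O(1)$. In that case $\mathcal L(X)=\langle\ln X_1\rangle+O(1)$.

### B. The sine kernel in an energy window

Let $\Pi$ project onto the plane waves $e^{iqx}$ with $q>0$. Its kernel is $i/[2\pi(x-x'+i0)]$. For a smooth real function $\Psi$, put

$$
\Pi_\Psi=e^{i\Psi}\Pi e^{-i\Psi},\qquad \Pi_\Psi^\perp=1-\Pi_\Psi .
$$

One may think of $\Pi_\Psi$ as selecting wave numbers $q>\Psi'(x)$. These projections are local (Appendix B). The difference $\Pi-\Pi_\Psi$ has a smooth kernel, whose diagonal gives

$$
\langle\Pi-\Pi_\Psi\rangle=\frac1{2\pi}\int\chi\,\Psi'\,dx . \tag{14}
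$$

Appendix B also shows that the projections are ordered as this picture suggests. If $\Psi_2-\Psi_1=D\psi$, where $\psi$ is fixed and $\psi'>0$ on $J$, then

$$
\Pi_{\Psi_1}\Pi_{\Psi_2}\simeq_J\Pi_{\Psi_2}\Pi_{\Psi_1}\simeq_J\Pi_{\Psi_2}. \tag{15}
$$

The ensemble enters through three facts, proved in Appendix A.

* **(P1)** $P$ is local, and $\mathbf 1_{|x|>x_*}P\simeq0$ for some fixed $x_*$.
* **(P2)** If $\varrho>0$ on the closure of $J$, then $e^{i\Phi}Pe^{-i\Phi}\simeq_J\Pi-\Pi_{2\Phi}$. Here $\Phi/D$ is a fixed smooth function with $2\Phi'=t_{\rm H}$ on $J$.
* **(P3)** If $t_{\rm H}<t$ on the closure of $J$, then $P\simeq_JB_0PB_0$, where $B_0$ projects onto $|q|<t/2$.

The factor $e^{i\Phi}$ commutes with $U$ and with all cutoffs. It does not affect our traces, and we omit it when using (P2).

The operators in Eqs. (12) and (13) have range in that of $P$. By (P1), energies $|x|>x_*$ contribute $O(1)$ to their traces. By a finite partition of unity, it is then enough to prove the $\chi$-weighted version of each formula in some window around every point $x_0$.

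### C. Factorization of the determinant

Abbreviate $G_j=G(jt)$, including $G_0=P$. The weighted version of Eq. (12) is

$$
\langle\ln X\rangle=c_0\langle P\rangle+\sum_{j=1}^{k_*}\langle\ln(1-\gamma_jG_j)\rangle+O(1). \tag{16}
$$

#### 1. Windows on the plateau

Suppose that $t_{\rm H}(x_0)<t$. The operator $U$ shifts wave numbers by $t$, so $B_0w(U)B_0=w_0B_0$. In a small window, (P3) therefore gives $X\simeq_J1+(w_0-1)P$, and likewise $G_j\simeq_J0$ for $j\ge1$. Equation (16) follows from (R1).

#### 2. All other windows

Now let $k=\lfloor t_{\rm H}(x_0)/t\rfloor\ge1$ and $\Psi=2\Phi-ktx$. Then $0\le\Psi'(x_0)<t$. Choose $q_0$ proportional to $D$ with $\Psi'(x_0)<q_0<t$. In a small window, both $0$ and $\Psi'(x)$ lie in the interval $(q_0-t,q_0)$. Let $B$ project onto this interval of wave numbers, and set

$$
Q=B\Pi,\qquad R=B\,\Pi_\Psi^\perp B .
$$

The operator $Q$ is a projection. We have $0\le R\le1$, and Eq. (15) gives

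$$
R\simeq_J\Pi_{(q_0-t)x}-\Pi_\Psi,\qquad R^2\simeq_JR .
$$

The projections $U^jBU^{-j}$, $j\in\mathbb Z$, are mutually orthogonal and sum to one. We use them to write block matrices: an entry $Y=BYB$ in position $(i,j)$ stands for $U^iYU^{-j}$. A diagonal entry has weighted trace $\langle Y\rangle$. An off-diagonal entry has weighted trace $O(1)$, by (R2).

In this notation $w(U)$ has the scalar entries $w_{i-j}$, and (P2) becomes

$$
P\simeq_J\mathrm{diag}(Q,1,\dots,1,R) \tag{17}
$$

on the blocks $0,\dots,k$, with zeros elsewhere.

We first evaluate the right side of Eq. (16). Conjugation by $U^{-j}$ shifts the pattern (17) down by $j$ places. Hence $G_j\simeq_J0$ for $j>k$, and $G_k\simeq_JQRQ$. For $0\le j<k$, the operator $G_j$ is $\simeq_J$ the pattern (17) with $k-1-j$ ones. In that case $G_j^2\simeq_JG_j$ and

$$
\langle G_j\rangle=(k-1-j)\langle B\rangle+\langle Q+R\rangle+O(1).
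$$

The definition (6) gives $\sum_{j<k}c_j=\ln h_{k-1}$ and $\sum_{j<k}(k-1-j)c_j=\ln Z_{k-1}$. By (R1), the right side of Eq. (16) is therefore

$$
\langle B\rangle\ln Z_{k-1}+\langle Q+R\rangle\ln h_{k-1}+\langle\ln(1-\gamma_kQRQ)\rangle+O(1). \tag{18}
$$

To evaluate the left side, replace $w$ by $1+s(w-1)$, which obeys the same bounds, and use (R3). Let $\mathsf T=(w_{i-j})_{i,j=0}^k$. Divide the indices into the interior set $\mathrm i=\{1,\dots,k-1\}$, empty if $k=1$, and the boundary set $\mathrm b=\{0,k\}$. With $E=\mathrm{diag}(Q,R)$, Gaussian elimination gives

$$
X\simeq_J
\begin{pmatrix}1&0\\E\mathsf T_{\rm bi}\mathsf T_{\rm ii}^{-1}&1\end{pmatrix}
\begin{pmatrix}\mathsf T_{\rm ii}&0\\0&1+E(\Sigma-1)E\end{pmatrix}
\begin{pmatrix}1&\mathsf T_{\rm ii}^{-1}\mathsf T_{\rm ib}E\\0&1\end{pmatrix}. \tag{19}
$$

Each factor is extended by the identity on the remaining blocks, and $\Sigma=\mathsf T_{\rm bb}-\mathsf T_{\rm bi}\mathsf T_{\rm ii}^{-1}\mathsf T_{\rm ib}$ is a scalar $2\times2$ matrix.

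Adjoining either boundary index to the interior produces the Toeplitz matrix of size $k$. Both diagonal entries of $\Sigma$ thus equal $h=h_{k-1}$, while $\det\Sigma=Z_{k+1}/Z_{k-1}$. Its off-diagonal entries are therefore $h\alpha$ and $h\beta$, with $\alpha\beta=\gamma_k$. Using $R^2\simeq_JR$, we obtain

$$
1+E(\Sigma-1)E\simeq_J
\begin{pmatrix}h^Q&0\\0&h^R\end{pmatrix}
\begin{pmatrix}1&\alpha QR\\0&1\end{pmatrix}
\begin{pmatrix}1-\gamma_kQRQ&0\\0&1\end{pmatrix}
\begin{pmatrix}1&0\\\beta RQ&1\end{pmatrix}. \tag{20}
$$

Equations (19) and (20) remain valid after differentiation in $s$, since the relations (17) and $R^2\simeq_JR$ behind them do not involve $s$. Every factor equals one at $s=0$, has a uniformly bounded inverse, and has a locally traceable derivative. We may thus add up the values of $\mathcal L$:

* The four triangular factors contribute $O(1)$, because their logarithmic derivatives have only off-diagonal entries.
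* The scalar matrix $\mathsf T_{\rm ii}$ contributes $\langle B\rangle\ln Z_{k-1}+O(1)$.
* The factor $\mathrm{diag}(h^Q,h^R)$ contributes $\langle Q+R\rangle\ln h$.
* The remaining factor contributes $\langle\ln(1-\gamma_kQRQ)\rangle+O(1)$.

The sum agrees with Eq. (18). This proves Eq. (16), and hence Eq. (12).

## III. The contribution of a crossing

We turn to Eq. (13). In a small window around $x_0$ we will show that

$$
\langle F(G)\rangle=\frac{F(1)}{2\pi}\int\chi\,(t_{\rm H}-t)_+\,dx+\nu_0\,\chi(x_0)\frac{I(F)}{4\pi^2}\ln D+O(1). \tag{21}
$$

Here $\nu_0=2/(m+1)$ if $x_0$ is a crossing of order $m$, and $\nu_0=0$ otherwise.

By analyticity, $t_{\rm H}-t$ has finitely many zeros, all of finite order. We choose each window to contain no zero other than possibly $x_0$. Since $\int(t_{\rm H}-t)_+dx=2\pi D[1-z(t)]$, summing Eq. (21) over a partition of unity then gives Eq. (13).

### A. Reduction to a monomial phase

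If $t_{\rm H}(x_0)<t$, then $G\simeq_J0$ and Eq. (21) holds. Otherwise (P2) applies. With $\Psi=2\Phi-tx$,

$$
P\simeq_J\Pi\,\Pi_{2\Phi}^\perp,\qquad U^{-1}PU\simeq_J\Pi_{-tx}\Pi_\Psi^\perp .
$$

By Eq. (15), $\Pi_{-tx}$ and $\Pi_{2\Phi}^\perp$ commute with all four projections in the sense of $\simeq_J$. They are absorbed by $\Pi$ and $\Pi_\Psi^\perp$, respectively, which leaves

$$
G\simeq_J\Gamma=\Pi\,\Pi_\Psi^\perp\,\Pi=\Pi(\Pi-\Pi_\Psi)\Pi . \tag{22}
$$

The last form shows that $\Gamma$ is locally traceable. If $t_{\rm H}(x_0)>t$, Eq. (15) gives $\Gamma^2\simeq_J\Gamma\simeq_J\Pi-\Pi_\Psi$. Then Eq. (21) follows from (R1) and Eq. (14).

It remains to treat a zero of $\Psi'=t_{\rm H}-t$ of order $m$. Put $M=m+1$. There is a smooth increasing diffeomorphism $y(x)$ of $\mathbb R$, independent of $D$, such that $\Psi-\Psi(x_0)=\pm Dy^M/M$ near $x_0$. The unitary map $f\mapsto\sqrt{y'}\,f\circ y$ changes the kernel of $\Pi$ by

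$$
\frac{i}{2\pi}\left[\frac{\sqrt{y'(x)y'(x')}}{y(x)-y(x')}-\frac1{x-x'}\right].
$$

This kernel is smooth and independent of $D$, so the change is $\simeq_J0$. The integral in Eq. (21) is invariant under the substitution. We may therefore assume

$$
\Psi=\pm Dy^M/M\quad\text{on all of }\mathbb R , \tag{23}
$$

and read $t_{\rm H}-t$ in Eq. (21) as $\Psi'$. For even $M$, the antiunitary map $f(y)\mapsto f(-y)^*$ preserves $\Pi$ and exchanges the two signs, so we need only the plus sign.

### B. Quadratic phase

Take $M=2$ and $F(0)=F(1)=0$. The following calculation holds for any real $D\ge1$.

With $p=-iD^{-1}\partial_y$ we have $\Pi=\mathbf 1_{p>0}$ and $\Pi_\Psi^\perp=\mathbf 1_{p-y<0}$. Since $[p,p-y]=i/D$, a unitary linear canonical transformation takes $p$ to a position variable $x$, and $p-y$ to $\hat p=-iD^{-1}\partial_x$. Hence

$$
\langle F(\Gamma)\rangle=\mathrm{Tr}\,\chi(x-\hat p)\,Y,\qquad Y=F(\mathbf 1_{x>0}\,\Pi^\perp\,\mathbf 1_{x>0}).
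$$

In the coordinate $\eta=\ln x$, the compression of $\Pi^\perp$ to $x>0$ is convolution with

$$
\frac12\delta(\eta)-\frac{i}{4\pi}\,\mathrm{p.v.}\frac1{\sinh(\eta/2)} .
$$

The Fourier transform of this kernel is $\sigma(\omega)=1/(1+e^{2\pi\omega})$. It follows that $Y(x',x)=\mu(\ln(x'/x))/\sqrt{xx'}$ for $x,x'>0$, where

$$
\mu(\eta)=\int\frac{d\omega}{2\pi}F(\sigma(\omega))\,e^{i\omega\eta},\qquad \mu(0)=\frac{I(F)}{4\pi^2}. \tag{24}
$$

The value at zero follows from $\sigma'=-2\pi\sigma(1-\sigma)$. Because $F$ vanishes at both endpoints, $\mu$ is a Schwartz function.

Next, the Weyl relations give

$$
\chi(x-\hat p)f(x)=\int\frac{dv}{2\pi}\,\hat\chi_D(v)\,e^{ivx}f(x-v/D),\qquad \hat\chi_D(v)=\hat\chi(v)e^{-iv^2/2D}.
$$

Let $\tilde\mu(r)=\mu(\ln(1-r))/\sqrt{1-r}$ for $r<1$, and zero otherwise. This function is smooth near zero and has the same $L^2$ norm as $\mu$. Then

$$
\langle F(\Gamma)\rangle=\int_0^\infty\frac{dx}{x}\,N(x),\qquad
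N(x)=\int\frac{dv}{2\pi}\,\hat\chi_D(v)\,e^{ivx}\,\tilde\mu\Big(\frac{v}{Dx}\Big). \tag{25}
$$

To justify this, compress the trace class operator $\chi(x-\hat p)Y$ to $[1/n,n]$. The compression is a product of two Hilbert–Schmidt operators, so its trace is the corresponding part of the integral. Now let $n\to\infty$.

For $Dx\le1$, the Cauchy–Schwarz inequality gives $|N(x)|\le C\sqrt{Dx}$. This range contributes $O(1)$.

For $Dx\ge1$, replace $\tilde\mu$ by its value at zero. On $|v|\le Dx/2$ the change in $\tilde\mu$ is at most $C|v|/(Dx)$. On the complement, use Cauchy–Schwarz and the rapid decay of $\hat\chi$. The result is

$$
N(x)=\mu(0)\chi_D(x)+O\big(1/(Dx)\big).
$$

Finally, $\chi_D-\chi=O(1/D)$ in every Schwartz seminorm. Integration over $x\geq1/D$ yields

$$
\langle F(\Gamma)\rangle=\chi(0)\frac{I(F)}{4\pi^2}\ln D+O(1). \tag{26}
$$

### C. Phases of any order

We now treat all $M\ge2$ and all $F$. Rescale $y=x/L$ with $L=D^{1/M}$. The projection $\Pi$ is unchanged, the phase becomes $\pm x^M/M$, and $D$ appears only in the weight $\chi(x/L)$. A fixed trace class operator is then $\simeq0$. Rule (R2) still applies, since we have only made a unitary change of variable.

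We need a global version of the ordering (15), proved in Appendix B. Let $f$ be smooth and constant near each of $\pm\infty$. Let $\Xi$ be smooth and real, with $\Xi'=|x|^{M-1}$ near each end at which $f\neq0$. Then

$$
\Pi^\perp fe^{i\Xi}\,\Pi\simeq0 . \tag{27}
$$

For odd $M$, Eq. (27) with $f=1$ orders $\Pi$ and $\Pi_\Psi$. We get $\Gamma\simeq\Pi-\Pi_\Psi$ for the plus sign and $\Gamma\simeq0$ for the minus sign. In both cases $\Gamma^2\simeq\Gamma$, and Eq. (21) holds with $\nu_0=0$.

For even $M$, choose a smooth step $0\le\theta\le1$ that vanishes for $x\le1$ and equals one for $x\ge2$. Choose a smooth $\Xi$ equal to $\Psi$ for $x\ge1$ and to $-\Psi$ for $x\le-1$. Equation (27), with amplitude $1-\theta$ and phase $-\Psi$, gives $\Pi(1-\theta)e^{i\Psi}\Pi^\perp\simeq0$ after taking the adjoint. Since $\theta e^{i\Psi}=\theta e^{i\Xi}$,

$$
\Gamma\simeq\Pi\,\theta\,\Pi_\Xi^\perp\,\theta\,\Pi .
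$$

Equation (27) also gives $\Pi^\perp f\,\Pi_\Xi\simeq0$ for every smooth $f$ that is constant near both ends. Therefore

$$
\Gamma\simeq\theta^2+A_-+A_+,\qquad A_-=\Pi\theta^2\Pi-\theta^2,\qquad A_+=-\theta\,\Pi_\Xi\,\theta . \tag{28}
$$

By linearity, it suffices to consider two kinds of $F$.

*The function $F(\sigma)=\sigma$.* Equation (28) can be written as

$$
\Gamma\simeq\big[[\Pi,\theta],\theta\Pi\big]+\theta(\Pi-\Pi_\Xi)\theta .
$$

The operator $[\Pi,\theta]$ has a smooth kernel, so the first term contributes $O(1)$ by (R2). The second has weighted trace $\int\chi(x/L)\,\theta^2\Psi'\,dx/2\pi$. Replacing $\theta^2$ by $\mathbf 1_{x>0}$ costs $O(1)$, which gives Eq. (21).

*Functions with $F(0)=F(1)=0$.* For $\zeta$ on a contour around $[0,1]$, let $r=(\zeta-\theta^2)^{-1}$ and $r_\pm=(\zeta-\theta^2-A_\pm)^{-1}$. After substituting $\Pi=1-\Pi^\perp$, every term of $A_-rA_+$ contains a factor $\Pi^\perp f\,\Pi_\Xi$. Thus $A_-rA_+\simeq0$, and similarly $A_+rA_-\simeq0$.

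The first relation gives $\zeta-\Gamma\simeq r_-^{-1}\,r\,r_+^{-1}$. Inverting and using the second,

$$
(\zeta-\Gamma)^{-1}\simeq(r+r_+A_+r)\,r^{-1}(r+rA_-r_-)\simeq r_++r_--r .
$$

Cauchy's formula now yields

$$
F(\Gamma)\simeq Y_-+e^{i\Xi}\,Y_+\,e^{-i\Xi}+F(\theta^2)(\Pi-\Pi_\Xi), \tag{29}
$$

where

$$
Y_-=F(\Pi\theta^2\Pi)-F(\theta^2)\Pi,\qquad Y_+=F(\theta\Pi^\perp\theta)-F(\theta^2)\Pi^\perp .
$$

The last term of Eq. (29) is trace class, because $F(\theta^2)$ has compact support. The operators $Y_\pm$ are locally traceable, because $\Pi$ and $\theta$ commute modulo that ideal. The phase $e^{i\Xi}$ drops out of the weighted trace, leaving

$$
\langle F(\Gamma)\rangle=\mathrm{Tr}\,\chi(x/L)\,(Y_-+Y_+)+O(1).
$$

As a function of $L$, the trace on the right does not depend on $M$. We may therefore read it off from the case $M=2$. By Eq. (26) with $D=L^2$, it equals $2\chi(0)I(F)\ln L/4\pi^2+O(1)$. Substituting $L=D^{1/M}$ gives $\nu_0=2/M$.

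This completes the proof of Eq. (21), and of the theorem.

## IV. Statistics of the SFF

### A. Cumulants

Choose $w(\zeta)=\exp(a\zeta+b/\zeta)$ with complex $|a|,|b|\le1/2$. The left side of Eq. (7) becomes $\sum\kappa_{mn}a^mb^n/(m!\,n!)$. The remainder is analytic in $(a,b)$ and bounded, so Cauchy's estimate allows us to compare Taylor coefficients.

The determinant $Z_k$ is a CUE average in dimension $k$. By rotation invariance it depends only on $r=ab$. Consequently,

$$
\frac{|\kappa_{mn}|}{m!\,n!}\le C\,2^{m+n}\quad(m\ne n),\qquad \frac{|\kappa_{nn}|}{n!^2}\le CD\,4^n . \tag{30}
$$

The coefficient of $r^n/n!^2$ in $Z_k$ is the number of permutations of $n$ elements with no increasing subsequence longer than $k$ [18, 19]. This gives $c_k=O(r^k)$ and, through third order,

$$
c_0=r-\frac{r^2}4+\frac{r^3}9,\quad c_1=-r+\frac{r^2}2-\frac{r^3}4,\quad c_2=-\frac{r^2}4+\frac{r^3}6,\quad c_3=-\frac{r^3}{36}.
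$$

Substitution in Eq. (7) proves Eq. (8).

### B. Second and higher moments

We have $S=\kappa_{11}+|\kappa_{10}|^2=Dz(t)+O(1)$. Expanding the fourth moment of $u_t$ in cumulants gives

$$
\overline{\mathrm{SFF}^2}-2S^2=\kappa_{22}+|\kappa_{20}|^2+2\,\mathrm{Re}(\kappa_{01}^2\kappa_{20})+4\,\mathrm{Re}(\kappa_{01}\kappa_{21})-|\kappa_{10}|^4 .
$$

By Eq. (30), the right side is $\kappa_{22}+O(1)$. Equation (5) now follows from Eq. (8). For the GUE at $D=100$, the logarithmic term is about $0.47$, small compared with the correction of order $D$ studied numerically in Ref. [10].

The $n$th moment of the SFF is a sum of products of cumulants, over partitions of $n$ copies of $u_t$ and $n$ copies of $u_t^*$. A block contributes $O(D)$ if it contains equally many of each, and $O(1)$ otherwise. Keeping the partitions with at least $n-1$ blocks of the first kind,

$$
\overline{\mathrm{SFF}^n}=n!\,\kappa_{11}^n+n\,n!\,\kappa_{11}^{n-1}|\kappa_{10}|^2+\binom n2^2(n-2)!\,\kappa_{11}^{n-2}\kappa_{22}+O(D^{n-2}).
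$$

This is Eq. (9). Ref. [10] anticipated that the leading correction to the third moment would involve $z(3t)$. We find that this quantity enters one order later, through $\kappa_{33}$.

### C. Distribution function

To pass to probabilities, we first bound the characteristic function at large arguments. For real $f$ with $|f|\le1$ and $w=e^{af}$,

$$
\ln Z_k=akf_0+\frac{a^2}2\sum_j\min(|j|,k)\,|f_j|^2+O(a^3).
$$

The coefficient of $a^2$ in Eq. (7) therefore gives, uniformly in $f$,

$$
\mathrm{Var}\sum_l f(e^{it\lambda_l})=D\sum_{j\ne0}z(|j|t)\,|f_j|^2+O(1).
$$

Adding the variances of the real and imaginary parts extends this to complex $f$. The variance also equals $\|(1-P)f(U)P\|_2^2$, the square of a Hilbert–Schmidt norm.

Now take $f=\exp i(a\zeta+a^*/\zeta)$, which has modulus one and $f_0=J_0(2|a|)$. On the range of $P$, the operator $A=Pf(U)P$ satisfies $|\det A|^2\le\exp[-\mathrm{Tr}(1-A^\dagger A)]$, and this trace is the variance just computed. Since $z$ is nondecreasing,

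$$
\Big|\overline{e^{i(au_t+a^*u_t^*)}}\Big|^2\le C\exp\big[-Dz(t)\big(1-J_0(2|a|)^2\big)\big]. \tag{31}
$$

For any fixed $\delta>0$, this is exponentially small uniformly in $|a|\ge\delta$.

Next replace $a$ by $a/\sqrt S$, where $S$ is of order $D$. For $|a|\le\delta\sqrt S$, write the logarithm of the characteristic function as $-|a|^2+\mathcal R(a)$. If $\delta$ is small, Eq. (30) gives $|\mathcal R|\le C+|a|^2/2$ and

$$
\mathcal R=S^{-1/2}\mathcal R_1+S^{-1}\mathcal R_2+S^{-3/2}\mathcal R_3+O\big(D^{-2}(|a|^4+|a|^6)\big).
$$

These polynomials have bounded coefficients, $\mathcal R_3$ is homogeneous of degree three, and

$$
\mathcal R_1=2i\,\mathrm{Re}(\kappa_{10}a),\qquad
\mathcal R_2=|\kappa_{10}a|^2-\mathrm{Re}(\kappa_{20}a^2)+\frac{\kappa_{22}}{4S}|a|^4 .
$$

Multiplying $u_t$ by an independent uniform phase leaves the SFF unchanged and averages the characteristic function over $\arg a$. In the expansion of $e^{\mathcal R}$, this removes the odd powers of $S^{-1/2}$. It also cancels $|\kappa_{10}a|^2$ against $\mathcal R_1^2/2$. Together with Eq. (31), the averaged function is, for all $a$,

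$$
e^{-|a|^2}\Big(1+\frac{\kappa_{22}}{4S^2}|a|^4\Big)+O\big(D^{-2}e^{-|a|^2/4}\big)+O(e^{-cD}). \tag{32}
$$

Add to the normalized trace an independent complex Gaussian of standard deviation $D^{-3}$. The errors in Eq. (32) then have integral $O(D^{-2})$, so Fourier inversion gives the density up to a uniform error of that size. In the variable $y=\mathrm{SFF}/S$, the main term is

$$
e^{-y}\Big[1+\frac{\kappa_{22}}{4S^2}(y^2-4y+2)\Big].
$$

The added Gaussian exceeds $D^{-2}$ in modulus only with exponentially small probability. The original probability of a disc of radius $\sqrt y$ is thus enclosed, up to that probability, between the smoothed probabilities for radii $\sqrt y\pm D^{-2}$. These differ by $O(D^{-2})$ for bounded $y$, and integration proves Eq. (10).

## V. Conclusion

For Hermitian unitary invariant ensembles with regular analytic potentials, at times proportional to $D$, the CUE relation between the variance and the mean of the SFF holds at order $D$. It fails at order $\ln D$ whenever ramp and plateau regions coexist. The function $z$ depends only on how much of the spectrum lies at each density, whereas $\nu$ records how the density is arranged along the energy axis.

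Equation (7) has a simple interpretation, which we offer as intuition only. Adding a level where $kt<t_{\rm H}<(k+1)t$ multiplies the leading term of the generating functional by $Z_{k+1}/Z_k$. The oscillating weight thus acts like a step function, whose logarithm jumps by $c_k$ where $t_{\rm H}=kt$. A jump rounded over a width $\delta$ contributes $c_k^2\ln(1/\delta)/4\pi^2$, and stationary phase sets $\delta=D^{-1/(m+1)}$.

We have not determined the bounded remainder, and our estimates are not uniform in $\tau$. It remains open how $\nu$ interpolates between its values when two crossings merge, and what replaces Eq. (7) in the orthogonal and symplectic classes.

## Appendix A: Estimates for the projection $P$

Define $g(\zeta)=\int\ln(\zeta-x)\varrho(x)\,dx$ and $\xi=g-(V+\ell)/2$. The constant $\ell$ is fixed by the variational conditions: $\mathrm{Re}\,\xi=0$ on the bands, and $\mathrm{Re}\,\xi<0$ elsewhere on $\mathbb R$.

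Let $\mathcal Y$ be the solution of the Riemann–Hilbert problem of Ref. [20]. It is analytic off $\mathbb R$, has determinant one, and satisfies

$$
\mathcal Y_+=\mathcal Y_-\begin{pmatrix}1&e^{-DV}\\0&1\end{pmatrix},\qquad \mathcal Y(\zeta)\,\zeta^{-D\sigma_3}\to1\quad(\zeta\to\infty).
$$

Its first column consists of multiples of the orthogonal polynomials of degrees $D$ and $D-1$. Put $T=e^{-D\ell\sigma_3/2}\,\mathcal Y\,e^{-D(g-\ell/2)\sigma_3}$. For regular $V$, the steepest descent analysis of Ref. [15] gives

$$
\|T(\zeta)\|\le C\big(1+d(\zeta)^{-1/4}\big) \tag{A1}
$$

for all nonreal $\zeta$ and all large $D$, where $d$ is the distance to the nearest band edge. Indeed, that analysis writes $T$ as the product of a matrix $1+O(1/D)$, a theta-function or Airy parametrix obeying (A1), and a bounded triangular factor near the bands.

Let $T_1,T_2$ be the columns of $T$. The vector $\varphi=T_1e^{D\xi}$ is a polynomial times $e^{-DV/2}$, and so is analytic near $\mathbb R$. The Christoffel–Darboux formula reads

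$$
P(x,x')=\frac{i}{2\pi}\,\frac{\det(\varphi(x),\varphi(x'))}{x-x'} . \tag{A2}
$$

### 1. Proof of (P1)

Choose $x_*$ well beyond the bands, so that $\mathrm{Re}\,\xi\le-\ln(1+x^2)$ for $|x|\ge x_*$. Equation (A1) shows that $\|\varphi\|_{L^2}$ is bounded. By (A2), $[x,P]$ has rank two and bounded trace norm. Hence $\|[e^{iqx},P]\|_1\le C|q|$, and Fourier decomposition of $\chi$ proves locality.

For $|x|\ge x_*$, the column $T_1$ is analytic and bounded on a disc of fixed radius around $x$. Its derivative is therefore bounded, and (A2) gives $P(x,x)\le C(1+x^2)^{-2D}$. Since $P$ has rank $D$,

$$
\|\mathbf 1_{|x|>x_*}P\|_1^2\le D\int_{|x|>x_*}P(x,x)\,dx\to0 .
$$

### 2. Proof of (P2)

On $J$ take $\Phi(x)=-\pi D\int_x^\infty\varrho$. It continues analytically to a fixed complex neighborhood of the closure of $J$. In the upper and lower halves of that neighborhood, $D\xi=\mp i\Phi$ and $\pm\mathrm{Im}\,\Phi\ge0$. Define

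$$
(a_+,a_-)=\begin{cases}(T_2,\;T_1-e^{2i\Phi}T_2),&\mathrm{Im}\,\zeta>0,\\[2pt](T_1+e^{-2i\Phi}T_2,\;-T_2),&\mathrm{Im}\,\zeta<0.\end{cases}
$$

In both halves, $\varphi=a_+e^{i\Phi}+a_-e^{-i\Phi}$ and $\det(a_+,a_-)=-1$. The jump condition says that $T_2e^{-D\xi}$ jumps by $\varphi$, so the two definitions agree on the real axis. Thus $a_\pm$ are analytic, and by (A1) they are uniformly bounded.

Substitution in (A2) gives

$$
P(x,x')=\frac{\sin(\Phi(x)-\Phi(x'))}{\pi(x-x')}+\sum_{s,s'=\pm}e^{is\Phi(x)}\,b_{ss'}(x,x')\,e^{is'\Phi(x')},
$$

where

$$
b_{ss'}(x,x')=\frac{i}{2\pi}\,\frac{\det\big(a_s(x)-a_s(x'),\,a_{s'}(x')\big)}{x-x'} .
$$

By Cauchy's estimate, each derivative of $b_{ss'}$ is uniformly bounded on $J\times J$. These four terms therefore have bounded trace norm between cutoffs. The sine term is the kernel of $\Pi_{-\Phi}-\Pi_\Phi$, which proves (P2).

### 3. Proof of (P3)

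For $y>0$, the derivative $\partial_y\mathrm{Re}\,g(x+iy)$ is $\pi$ times the Poisson integral of the continuous function $\varrho$. It tends to $\pi\varrho(x)$ uniformly as $y\to0$. Also $\partial_y\mathrm{Re}\,V(x+iy)=O(y)$. Since $\pi\varrho<\tau/2$ on the closure of $J$, there are constants $\tau'<\tau$ and $\delta>0$ such that

$$
\mathrm{Re}\,\xi(x+iy)\le\tau'|y|/2\qquad(x\in J,\ |y|\le\delta).
$$

Extend $\chi$ to a smooth function supported in this rectangle, with $|\bar\partial\chi|\le C|y|^2$. Apply Stokes' theorem to $\int\chi\varphi\,e^{-iqx}dx$ in the half plane where the exponential decays. The singularities in (A1) are integrable in $x$, so for $|q|\ge t/2$,

$$
|\widehat{\chi\varphi}(q)|\le C\int_0^\delta y^2e^{-(|q|-\tau'D/2)y}\,dy\le C'|q|^{-3}. \tag{A3}
$$

Equation (A2) says that $P=\varphi_1\Pi\varphi_2-\varphi_2\Pi\varphi_1$. Write

$$
\chi\varphi_1\Pi\varphi_2=\int_0^\infty\frac{dq}{2\pi}\,\big|\chi\varphi_1e^{iqx}\big\rangle\big\langle\varphi_2^*e^{iqx}\big| .
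$$

By (A3), the part of $\chi\varphi_1e^{iqx}$ with wave numbers below $-t/2$ has norm $O((t+q)^{-5/2})$. This is integrable in $q$, and the second term of $P$ is treated in the same way. The projection of $\chi P$ onto these wave numbers therefore has bounded trace norm.

The formula for $P$ also holds with $\Pi$ replaced by $-\Pi^\perp$, which handles wave numbers above $t/2$. Thus $(1-B_0)\chi P\simeq0$. Locality and the adjoint relation give (P3).

## Appendix B: Ordering of the projections

In the wave-number representation, $\Pi^\perp f\,\Pi$ is the Hankel operator with kernel $\check f(q+q')$ on $q,q'>0$, where

$$
\check f(q)=\frac1{2\pi}\int f(x)\,e^{iqx}\,dx .
$$

Suppose that $\check f$ and all its derivatives decay rapidly on $[0,\infty)$. The kernel then extends to a Schwartz function on the plane. The operator is trace class, with trace norm controlled by finitely many of these decay bounds. We use this three times.

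1. For $f\in C_c^\infty$, it shows that $[\Pi,f]$ is trace class. Hence $\Pi$ and all $\Pi_\Psi$ are local.

2. Let $f=\chi e^{iD\psi}$, with $\psi'>0$ on the support of $\chi$. For $q\ge0$, the phase $D\psi+qx$ has derivative at least $c(D+q)$ and higher derivatives $O(D)$. Repeated integration by parts gives the required decay uniformly in $D$. Therefore
$$
\chi\,\Pi_{\Psi_1}^\perp\Pi_{\Psi_2}\simeq e^{i\Psi_1}\,\Pi^\perp\chi e^{iD\psi}\,\Pi\,e^{-i\Psi_2}\simeq0 .
$$
Together with its adjoint, this is Eq. (15).

3. For the symbol $fe^{i\Xi}$ in Eq. (27), the first case allows us to discard a compactly supported part. On the support of the remainder, $\Xi'+q\ge c(|x|^{M-1}+|q|)$ for $q\ge-1$. Each integration by parts in the oscillatory integral gains a factor $O(1/(|x|+|q|))$. The Fourier transform is therefore smooth on $q>-1$ and decays rapidly with all its derivatives. This proves Eq. (27).

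## References

1. R. E. Prange, Phys. Rev. Lett. **78**, 2280 (1997).
2. F. Haake, H.-J. Sommers and J. Weber, J. Phys. A **32**, 6903 (1999).
3. F. Haake, M. Kuś, H.-J. Sommers, H. Schomerus and K. Życzkowski, J. Phys. A **29**, 3641 (1996).
4. E. M. Rains, Probab. Theory Relat. Fields **125**, 522 (2003).
5. Sohail, Y. Huang and L. Wei, *Higher-order spectral form factors of circular unitary ensemble*, arXiv:2512.01304.
6. E. Brézin and S. Hikami, Phys. Rev. E **55**, 4067 (1997).
7. P. J. Forrester, J. Stat. Phys. **183**, 33 (2021).
8. H. Kunz, J. Phys. A **32**, 2171 (1999).
9. G. Cipolloni, L. Erdős and D. Schröder, Commun. Math. Phys. **401**, 1665 (2023).
10. A. Altland, F. Divi, T. Micklitz, S. Pappalardi and M. Rezaei, *Statistics of the Random Matrix Spectral Form Factor*, arXiv:2503.21386.
11. H. J. Landau and H. Widom, J. Math. Anal. Appl. **77**, 469 (1980).
12. H. Widom, in *Toeplitz Centennial*, Oper. Theory Adv. Appl. **4**, 477 (1982).
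13. A. Deleporte and G. Lambert, *Widom's conjecture: variance asymptotics and entropy bounds for counting statistics of free fermions*, preprint (2024).
14. C. Charlier, *Asymptotics of Hankel determinants with a one-cut regular potential and Fisher–Hartwig singularities*, arXiv:1706.03579.
15. P. Deift, T. Kriecherbauer, K. T.-R. McLaughlin, S. Venakides and X. Zhou, Commun. Pure Appl. Math. **52**, 1335 (1999).
16. A. B. J. Kuijlaars and K. T.-R. McLaughlin, Commun. Pure Appl. Math. **53**, 736 (2000).
17. P. de la Harpe and G. Skandalis, Ann. Inst. Fourier **34**, 241 (1984).
18. I. M. Gessel, J. Combin. Theory Ser. A **53**, 257 (1990).
19. E. M. Rains, Electron. J. Combin. **5**, R12 (1998).
20. A. S. Fokas, A. R. Its and A. V. Kitaev, Commun. Math. Phys. **147**, 395 (1992).
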